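# MINIMAX ESTIMATION OF A MIXING PROPORTION WHEN THE RANK TEST MAY MISS TYPES

Claude

*Autonomous unpublished manuscript*

This paper determines how well the share of one type in a nonparametric finite mixture can be estimated from conditionally i.i.d. measurements on $N$ units. The type of interest is labeled and is well separated from the linear span of the others, but the others may be too close to collinear for a rank test to count them. Component densities are bounded and have known smoothness $\beta\ge1$, and shares are bounded away from zero. If up to $m$ types can be missed, the minimax rate from three measurements is $N^{-\beta/(2\beta+m/(2m+1))}$, which is parametric only for $m=0$. For $m\geq1$, the best uniformly valid confidence intervals have length of order $N^{-\beta/(2\beta+1/4)}$ even when no type is in fact missed. Both lower bounds require the parameter space to have a suitable interior point. A fourth measurement restores the parametric rate and uniform asymptotic normality.

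Keywords: finite-mixture model, information percolation, minimax rate, pretesting, rank condition.

## I INTRODUCTION

Three repeated measurements identify a finite mixture of known order whose component densities are linearly independent (Hall and Zhou, 2003; Allman, Matias, and Rhodes, 2009). Bonhomme, Jochmans, and Robin (2012), henceforth BJR, turn this fact into a procedure. A rank test counts the types, a joint diagonalization gives their densities, and least squares gives their shares at the parametric rate. The distribution theory is for a fixed mixture with a known number of types, and the effect of the pretest is left aside.

Suppose that we care about a single type, which looks nothing like the rest of the population. Does it matter whether the remaining types have been counted correctly? In other words, what survives if the rank condition holds for only one column of the matrix of Fourier coefficients?

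One might expect nothing to be lost. The type stays identified, and we show that its density can still be estimated at the usual rate. For its share, however, the parametric rate is lost. Take bounded densities of smoothness $\beta\geq1$ and shares bounded away from zero. Suppose that the rank test can be relied on to find $r$ types, and that there are at most $r+m$. Under the conditions of Section 2, and an interior-point condition for the lower bound, the minimax rate for the share of the separated type is

$$N^{-\beta/(2\beta+d_m)},\qquad d_m\equiv\frac{m}{2m+1}.$$

This has the form of a nonparametric rate in dimension $0,\frac13,\frac25,\frac37,\ldots$, so each type that may be missed lowers the exponent. Under the same conditions, the possibility of one missed type rules out uniformly valid intervals of length $N^{-1/2}$, even at a mixture that has exactly $r$ types. Both effects disappear with a fourth measurement.

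Existing results on shares in this model give the parametric rate under linear independence of all components; see Bonhomme, Jochmans, and Robin (2016) and, for efficiency, Gassiat, Rousseau, and Vernet (2018). Kwon and Mbakop (2021) study estimation of the rank. The closest minimax analysis is that of Abraham, Gassiat, and Naulet (2023), who treat two-state nonparametric hidden Markov models near the boundary of identification. They find the same rate for the finite-dimensional parameter as with discrete outcomes. We show that, in mixtures with three or more types, such an equivalence fails. Heinrich and Kahn (2018) and Wu and Yang (2020) obtain exponents that depend on the number of merging components in parametric mixtures. Their loss is the Wasserstein distance, which involves the merging components themselves, whereas our estimand belongs to a component that merges with nothing. Vandermeulen and Scott (2019) find a role for a fourth measurement in identification. Here the estimand is already identified from three.

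Two of our tools come from elsewhere. Our estimator uses products of independent moment matrices, as Kong and Valiant (2018) do to estimate explained variance in high dimensions. Our lower bound uses the information-percolation method of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020). To our knowledge, the rates, the reduction that attains them, and the least-favorable mixtures are new.

Section 2 sets up the model. Section 3 presents the estimators and the main theorems. Section 4 describes the least-favorable mixtures, and Section 5 concludes. Appendix A states the lemmata and Appendix B contains the proofs.

## II IDENTIFICATION

The measurements $y_1,\ldots,y_T$ take values in $[0,1]$ and have joint density

$$\sum_{k=1}^K\omega_k\prod_{t=1}^Tf_k(y_t),\tag{2.1}$$

where $K\ge2$, the shares $\omega_k$ are positive and sum to one, and the $f_k$ are densities. We write $\mu$ for the collection of these parameters. Unless stated otherwise, $T=3$.

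Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $\mathsf L_2[0,1]$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the operator norm. We use the basis $\chi_1=1$, $\chi_j(y)=\sqrt2\cos((j-1)\pi y)$, and write $\Pi_J$ for the projection on its first $J$ elements. Fix constants $\beta\ge1$, $L>1$, and $\delta>0$.

**Assumption 2.1 (Smoothness).** *For all $k$ and all $J\geq1$, $f_k\le L$ and $\|f_k-\Pi_Jf_k\|\le LJ^{-\beta}$.*

**Assumption 2.2 (Separation).** *We have $\omega_1\ge\delta$, and the distance from $f_1$ to the span of $f_2,\ldots,f_K$ is at least $\delta$. Type 1 is labeled by one of two conventions, fixed in advance: either (a) $\omega_1\ge\frac12+\delta$, or (b) $\|f_1-f^\circ\|\le\delta/3$ for a given function $f^\circ$.*

Let $\mathcal M$ be the set of all finite mixtures that satisfy these two assumptions. The range $\beta\ge1$ is the one considered by BJR. The distance condition is equivalent to the existence of a function $a$ with

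$$\langle a,f_1\rangle=1,\qquad\langle a,f_k\rangle=0\quad(k\ge2),\qquad\|a\|\le1/\delta.\tag{2.2}$$

We call the solution of smallest norm the separating function of $\mu$. The data identify the trilinear form

$$\Sigma(g_1,g_2,g_3)\equiv\mathbb E[g_1(y_1)g_2(y_2)g_3(y_3)]=\sum_{k}\omega_k\langle g_1,f_k\rangle\langle g_2,f_k\rangle\langle g_3,f_k\rangle .$$

**Theorem 2.1 (Identification).** *Within $\mathcal M$, the share $\omega_1$ and the density $f_1$ are identified.*

This is an elementary case of partial uniqueness for three-way arrays (see Guo, Miron, Brie, and Stegeman, 2012). To prove it, let $\mu$ and $\widetilde\mu$ have the same $\Sigma$, with separating functions $a$ and $\widetilde a$. Evaluating $\Sigma(a,\widetilde a,\cdot)$ under each gives

$$\omega_1\langle\widetilde a,f_1\rangle f_1=\widetilde\omega_1\langle a,\widetilde f_1\rangle\widetilde f_1 .$$

Under convention (b), $\langle\widetilde a,f_1\rangle\ge1/3$. Under convention (a), this inner product is positive because

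$$0\le\Sigma(1-a-\widetilde a,\,1-a-\widetilde a,\,1)=1-\omega_1-\widetilde\omega_1+2\omega_1\langle\widetilde a,f_1\rangle .$$

So the densities $f_1$ and $\widetilde f_1$ are proportional, and hence equal. Both inner products are then one, and $\omega_1=\widetilde\omega_1$.

A rank test counts the nonzero eigenvalues of the operator $\Sigma_0:g\mapsto\sum_k\omega_k\langle g,f_k\rangle f_k$. It can be relied on to find those that are bounded away from zero. This suggests the following restriction, for integers $r\ge2$ and $m\ge0$.

**Assumption 2.3 (Missed types).** *The $r$th largest eigenvalue of $\Sigma_0$ is at least $\delta$, $K\le r+m$, and $\omega_k\ge\delta$ for all $k$.*

Let $\mathcal M(r,m)$ be the subset of $\mathcal M$ where Assumption 2.3 holds. The case $m=0$ is a uniform version of the usual rank condition.

We call $\mu^*\in\mathcal M(r,0)$ *interior* if its densities are bounded away from zero, Assumption 2.1 holds with some $L^*<L$, and all inequalities involving $\delta$ are strict. Any $r$ linearly independent densities with the first two properties give an interior mixture once $\delta$ is small, provided that $\omega_1^*>1/2$ under (a) or $f^\circ=f_1^*$ under (b).

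## III ESTIMATION

We observe $N$ independent draws from (2.1). The estimators use the constants that define the parameter space. We write $\lesssim$, $\asymp$, and $O(\cdot)$ for bounds that hold for large $N$, uniformly over that space. For a tuning parameter $d\in[0,\frac12]$, set

$$I\equiv\lceil N^{1/(4\beta+2d)}\rceil,\qquad\epsilon\equiv I^{-2\beta},\qquad\eta\equiv\sqrt{I/N}.$$

Because $\beta\ge1$, we have $I^4\lesssim N$ and

$$\epsilon\asymp\frac{I^d}{\sqrt N}\asymp N^{-\beta/(2\beta+d)},\qquad N^{-1/2}\lesssim\epsilon\lesssim\eta\lesssim\sqrt\epsilon,\qquad\eta^{3/2}=o(N^{-1/2}).\tag{3.1}$$

We identify functions in the span of $\chi_1,\ldots,\chi_I$ with their coefficient vectors. Put $\gamma_k\equiv\Pi_If_k$ and $\mathcal X(y)\equiv(\chi_1(y),\ldots,\chi_I(y))'$. The norm of a trilinear form is its supremum over unit vectors in this span.

### 3.1 A pilot estimator and the component density

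Split the sample in two halves. Let $\widehat\Sigma$ be the sample analog of $\Sigma$ in the first half. Given a class $\mathcal C\subseteq\mathcal M$, the pilot is a mixture $\widetilde\mu\in\mathcal C$ whose form $\widetilde\Sigma$ minimizes $\|\widehat\Sigma-\widetilde\Sigma\|$ to within $\eta$. Approximate minimizers are taken from countable sets, so they are measurable. With $\widetilde a$ the separating function of the pilot, let

$$h\equiv\Pi_I\widetilde a/\langle\Pi_I\widetilde a,\widetilde f_1\rangle .$$

Let $\widehat{\mathbb E}$ denote an average over the second half. Following BJR's representation of their density estimator as a reweighting by two other measurements, set

$$\widehat f_1\equiv\widetilde\omega_1^{-1}\sum_{j=1}^J\widehat{\mathbb E}[h(y_1)h(y_2)\chi_j(y_3)]\,\chi_j,\qquad J\equiv\lceil N^{1/(2\beta+1)}\rceil .$$

**Theorem 3.1 (Unrestricted number of types).** *(i) With $\mathcal C=\mathcal M$ and $d=1/2$,*

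$$\sup_{\mathcal M}\mathbb E\|\widehat f_1-f_1\|^2\lesssim N^{-2\beta/(2\beta+1)},\qquad\sup_{\mathcal M}\mathbb E|\widetilde\omega_1-\omega_1|\lesssim N^{-\beta/(2\beta+1/2)}.$$

*(ii) If some $\mathcal M(r,0)$ contains an interior mixture, no estimator of $\omega_1$ satisfies the second bound with an exponent larger than $\beta/(2\beta+1/2)$.*

The rate for the density is the usual one for a sample drawn directly from $f_1$. It needs no rank condition on the other types and no bound on their number.

### 3.2 Mixing proportion

Treat $h$ as fixed, and define

$$\alpha_k\equiv\langle h,f_k\rangle,\qquad\rho\equiv\sum_{k\ge2}\omega_k\alpha_k^2,\qquad\check\omega_1\equiv\widehat{\mathbb E}\big[h(y_1)h(y_2)(3-2h(y_3))\big].$$

Lemma A.1 shows that, with high probability, $|\alpha_1-1|+\rho\lesssim\eta$. If all shares are at least $\delta$, then $|\alpha_k|\lesssim\sqrt\eta$ for $k\geq2$. The mean of $\check\omega_1$ is then

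$$\sum_k\omega_k(3\alpha_k^2-2\alpha_k^3)=\omega_1+3\rho+O(\eta^{3/2}).\tag{3.2}$$

It remains to estimate $\rho$. We will represent it as the mass of a measure that has at most $m$ nonzero support points and whose moments of positive order can be estimated.

Take $\mathcal C=\mathcal M(r,m)$. Consider the $I\times I$ matrix

$$M\equiv\mathbb E\big[\mathcal X(y_1)\mathcal X(y_2)'(1-h(y_3))\big]=\sum_k\omega_k(1-\alpha_k)\gamma_k\gamma_k'.$$

Let $\widetilde M$ be the same matrix computed under the pilot. It is positive semidefinite for large $N$. Let $U$ hold its $r-1$ leading orthonormal eigenvectors, and let $Q$ project on the orthogonal complement of $\widetilde\gamma_1$ and the columns of $U$. Define

$$W\equiv(\mathsf I+Q\widetilde MQ/\eta)^{-1/2}Q .$$

This symmetric matrix removes the $r$ directions known to be strong and shrinks any other direction that stands out from the noise.

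Divide the second half of the sample into $2m+1$ blocks of nearly equal size. Let $\widehat M_0,\ldots,\widehat M_{2m}$ be the sample analogs of $M$ in these blocks, and form

$$\widehat s_j\equiv h'\widehat M_0W^2\widehat M_1\cdots W^2\widehat M_jh,\qquad j=1,\ldots,2m .$$

Among nonnegative measures on $[0,\infty)$ with at most $m$ support points, let $\widehat\nu$ minimize

$$\mathcal L(\nu)\equiv\nu([0,\epsilon])+\sum_{j=1}^{2m}\epsilon^{-j}\Big|\widehat s_j-\int\lambda^j\,\mathrm d\nu(\lambda)\Big|$$

to within $\epsilon$. Write $|\nu|$ for the total mass of $\nu$. Our estimator $\widehat\omega_1$ is $\check\omega_1-3|\widehat\nu|$, truncated to $[0,1]$.

**Theorem 3.2 (Mixing proportion: minimax rate).** *Let $r\ge2$, $m\ge0$, and $d_m=m/(2m+1)$.*

*(i) With $d=d_m$,*

$$\sup_{\mathcal M(r,m)}\mathbb E|\widehat\omega_1-\omega_1|\lesssim N^{-\beta/(2\beta+d_m)}.$$

*(ii) If $\mathcal M(r,0)$ contains an interior mixture with $\omega_r^*>(m+1)\delta$, then*

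$$\inf_{\overline\omega}\sup_{\mathcal M(r,m)}\mathbb E|\overline\omega-\omega_1|\gtrsim N^{-\beta/(2\beta+d_m)},$$

*where the infimum is over all estimators based on three measurements.*

For $\beta=1$ and $m=0,1,2,3$, the exponents are $\frac12,\frac37,\frac5{12},\frac7{17}$. They decrease to $\frac25$, the exponent in Theorem 3.1.

The loss is specific to the nonparametric problem. Suppose that, throughout the parameter space, (2.2) could be solved within a fixed number of basis functions, as happens with an outcome of fixed finite support. The proof of Lemma A.1 would then apply with $I$ fixed and no truncation error, and the pilot would be $\sqrt N$-consistent uniformly.

### 3.3 Confidence intervals

One may hope for an interval that is valid on $\mathcal M(r,m)$ and has parametric length when no type is missed. The next result rules this out and gives the best attainable length. Take $\mathcal C=\mathcal M(r,m)$ and $d=1/4$, and let

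$$\widehat{\mathcal I}\equiv\big\{w\in[0,1]:|w-\check\omega_1|\le C_\tau(\epsilon+|\widehat s_1|^{1/2})\big\}.$$

Call an interval *honest* if, for all large $N$, it covers $\omega_1$ with probability at least $1-\tau$ under every mixture in $\mathcal M(r,m)$.

**Theorem 3.3 (Mixing proportion: intervals).** *Let $r\geq2$, $m\ge1$, and $0<\tau<1/2$.*

*(i) For a large enough constant $C_\tau$, the interval $\widehat{\mathcal I}$ is honest. Its expected length is $O(N^{-\beta/(2\beta+1/4)})$ uniformly on $\mathcal M(r,0)$.*

*(ii) Let $\mu^*\in\mathcal M(r,0)$ be interior, with $\omega_r^*>2\delta$. Under $\mu^*$, every honest interval has expected length $\gtrsim N^{-\beta/(2\beta+1/4)}$.*

*(iii) If the endpoints of an interval are $\omega_1^*+O_P(N^{-1/2})$ under such a $\mu^*$, then its worst-case coverage over $\mathcal M(r,1)$ tends to zero.*

Part (iii) applies to a conventional $\sqrt N$ Wald interval computed after consistent selection of $K$, however the selection is done.

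### 3.4 A fourth measurement

The term $3\rho$ appears in (3.2) because a cubic cannot both vanish to third order at zero and have a stationary value of one at one. A quartic can. So, when $T=4$, let

$$X\equiv h(y_1)h(y_2)h(y_3)(4-3h(y_4)),\qquad\widehat\omega_1^{(4)}\equiv\widehat{\mathbb E}[X],$$

with $\mathcal C=\mathcal M$ and $d=1/2$. Let $n$ be the size of the second half, and let $\widehat{\mathscr V}$ be the sample variance of $X$ in it.

**Theorem 3.4 (Four measurements).** *Uniformly over the mixtures in $\mathcal M$ whose shares are all at least $\delta$,*

$$\mathbb E|\widehat\omega_1^{(4)}-\omega_1|\lesssim N^{-1/2},\qquad\sqrt n\,\widehat{\mathscr V}^{-1/2}(\widehat\omega_1^{(4)}-\omega_1)\xrightarrow{L}\mathcal N(0,1).$$

This procedure uses neither $r$ nor $m$, and it requires no rank test.

## IV LEAST-FAVORABLE MIXTURES

The lower bounds come from splitting one of the other types into $m+1$ nearly identical ones. Fix $m\ge1$, an interior $\mu^*\in\mathcal M(r,0)$, and a small constant $\kappa\in(0,1]$. Put $D\equiv f_1^*-f_r^*$ and $\sigma\equiv\kappa\epsilon$.

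Let $\varphi$ be a smooth function with compact support in $(0,1)$, with $\int\varphi=0$ and $\int\varphi^2=m$. For $v=1,\ldots,mI$, let $\varphi_v(y)\equiv\varphi(mIy-v+1)$. Divide these indices into layers $V_1,\ldots,V_m$ of size $I$. For signs $\xi_v=\pm1$, define

$$e_0\equiv\kappa D,\qquad e_j\equiv\sum_{v\in V_j}\xi_v\varphi_v\quad(j=1,\ldots,m).$$

The functions $e_1,\ldots,e_m$ are orthonormal, are uniformly bounded, and integrate to zero. For $b\in\{0,1\}$, let

$$g_j\equiv c_je_{j-1}+c_j^{-1}e_j,\qquad c_j\equiv\sqrt{1+b/j}.$$

Write $\odot$ for the tensor product averaged over permutations of the arguments. For both values of $b$ we have $c_j^{-2}+c_{j+1}^2=2$. Therefore

$$\sum_{j=1}^mg_j^{\odot2}=(1+b)\,e_0^{\odot2}+H+\frac{1-b}{m+1}\,e_m^{\odot2},\tag{4.1}$$

where

$$H\equiv2\sum_{j=1}^me_{j-1}\odot e_j+2\sum_{j=1}^{m-1}e_j^{\odot2}+\frac m{m+1}e_m^{\odot2}$$

does not depend on $b$.

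Let $\zeta_0,\ldots,\zeta_m\in\mathbb R^m$ be the vertices of a regular simplex, scaled to have mean zero and identity covariance under equal weights. Set

$$t\equiv(1+b)\kappa^2\sigma,\qquad\bar\omega\equiv\omega_r^*+3t,\qquad\bar f\equiv f_r^*+2tD/\omega_r^*.$$

The mixture $\mu_{b,\xi}$ is obtained from $\mu^*$ by two changes. Type 1 gets share $\omega_1^*-3t$ and density $f_1^*+tD/\omega_1^*$. Type $r$ is replaced by $m+1$ types, each of share $\bar\omega/(m+1)$, with densities

$$\bar f+\sqrt{\sigma/\bar\omega}\,\sum_{j=1}^m\zeta_{lj}\,g_j,\qquad l=0,\ldots,m .$$

Thus the share of type 1 is $\omega_1^*-3(1+b)\kappa^3\epsilon$, whatever the signs.

By (4.1), the two splits differ only at the two ends of the chain $e_0,\ldots,e_m$. The difference at $e_0$ is offset, in the law of three measurements, by the changes involving $t$. The difference at $e_m$ can be detected only with some knowledge of the signs in the last layer. That knowledge has to travel along the chain, and it weakens at each of the $m$ links. This is the source of $d_m$.

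## V CONCLUSION

With three measurements, the precision attainable for the share of a well-separated type depends on how many of the other types may have gone undetected. We have found the exact rate and the cost for confidence intervals. With four measurements, and shares bounded away from zero, the other types need not be counted.

Some limitations remain. The pilot is a minimum-distance fit for which we give no fast algorithm, and the tuning takes $\beta$ as known. When $K$ is unrestricted we have determined the exponent of the minimax rate, but not possible subpolynomial factors.

## APPENDIX A: AUXILIARY RESULTS

Lemmata A.1–A.3 lead to the upper bounds and Lemmata A.4–A.6 to the lower bounds. We write $\mathbb E_2$ for expectation given the first half of the sample.

**Lemma A.1 (Pilot).** *Let $d\in[0,\frac12]$ and $\mu\in\mathcal C\subseteq\mathcal M$. There is an event $\mathcal A$, determined by the first half and of probability at least $1-2e^{-I}$, on which*

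$$\|\widetilde\Sigma-\Sigma\|+\|\widetilde\gamma_1-\gamma_1\|+|\widetilde\omega_1-\omega_1|+|\alpha_1-1|+\rho\lesssim\eta .$$

**Lemma A.2 (Moment representation).** *Let $d\in[0,\frac12]$ and $\mu\in\mathcal C=\mathcal M(r,m)$. On $\mathcal A$ there is a measure $\nu$ on $[0,\infty)$, determined by $\mu$ and the first half, with at most $K-r$ nonzero support points, such that*

*(i) $|\nu|=\rho+O(\eta^{3/2})$;*

*(ii) $\nu([0,\epsilon])\lesssim\epsilon$ and $|\nu|\lesssim\epsilon+(\int\lambda\,\mathrm d\nu)^{1/2}$;*

*(iii) $\mathbb E_2|\widehat s_j-\int\lambda^j\,\mathrm d\nu|\lesssim\eta^j/\sqrt N$ for $j=1,\ldots,2m$.*

The next lemma is a moment comparison in the spirit of Wu and Yang (2020). Here the unobserved moment is the one of order zero.

**Lemma A.3 (Mass from moments).** *If finite measures $\nu_1$ and $\nu_2$ on $[0,\infty)$ each have at most $m$ nonzero support points, then $\big||\nu_1|-|\nu_2|\big|\le4^m(\mathcal L(\nu_1)+\mathcal L(\nu_2))$.*

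In the remaining lemmata, constants may depend on $\mu^*$ and $\varphi$, but not on $\kappa$ or $\xi$.

**Lemma A.4 (Splitting).** *For small $\kappa$ and large $N$, every $\mu_{b,\xi}$ lies in $\mathcal M$. It lies in $\mathcal M(r,m)$ if $\omega_r^*>(m+1)\delta$. With $p^*$ the trivariate density of $\mu^*$, that of $\mu_{b,\xi}$ satisfies, in the supremum norm,*

$$p_{b,\xi}=p^*+3\sigma f_r^*\odot\Big(H+\frac{1-b}{m+1}e_m^{\odot2}\Big)+O(\sigma^{3/2}).\tag{A.1}$$

The following bound is due to Abbe and Boix-Adserà (2020); see also Polyanskiy and Wu (2020). We include a proof of the version that we use. For an edge $E=\{v,v'\}$, write $\xi_E\equiv\xi_v\xi_{v'}$.

**Lemma A.5 (Percolation).** *Consider a finite multigraph with a root $0$. Let $\xi_0=1$ and let the other $\xi_v$ be independent fair signs. Given $\xi$, each edge $E$ carries an independent sign $S_E$ with mean $\vartheta\xi_E$, where $0\le\vartheta<1$. Then $\mathbb E[\mathbb E(\xi_v\xi_{v'}|S)^2]$ is at most the probability that $v$ and $v'$ are connected when each edge is kept independently with probability $\vartheta^2$.*

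Let $\mathbb P_b$ be the law of the sample under $\mu_{b,\xi}$, averaged over independent fair signs $\xi$. Let $\mathbb P_*$ be its law under $\mu^*$, and let TV denote total-variation distance.

**Lemma A.6 (Indistinguishability).** *(i) If $d=d_m$, then $\limsup_N\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le C\kappa$. (ii) If $m=1$ and $d=1/4$, then $\limsup_N\mathrm{TV}(\mathbb P_0,\mathbb P_*)\le C\kappa$.*

## APPENDIX B: PROOFS

We use (3.1) and the bound $\|f_k\|^2\le L$ throughout.

**Proof of Lemma A.1.** For unit vectors $g_1,g_2,g_3$, the variable $g_1(y_1)g_2(y_2)g_3(y_3)$ is bounded by $(2I)^{3/2}$ and has second moment at most $L^3$. The unit sphere has a $\frac16$-net of at most $13^I$ points, and the norm of a trilinear form is at most twice its largest absolute value on the net. By Bernstein's inequality and a union bound,

$$\|\widehat\Sigma-\Sigma\|\lesssim\sqrt{I/N}+I^{5/2}/N\lesssim\eta$$

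with probability at least $1-2e^{-I}$. Call this event $\mathcal A$. On it, $\|\widetilde\Sigma-\Sigma\|\lesssim\eta$ by the definition of the pilot.

Let $u\equiv\Pi_Ia/\langle\Pi_Ia,f_1\rangle$. Since $|\langle a-\Pi_Ia,f_k\rangle|=|\langle a,f_k-\Pi_If_k\rangle|\le L\sqrt\epsilon/\delta$, and likewise for the pilot,

$$\langle u,f_1\rangle=\langle h,\widetilde f_1\rangle=1,\qquad\max_{k\geq2}|\langle u,f_k\rangle|+\max_{k\geq2}|\langle h,\widetilde f_k\rangle|\lesssim\sqrt\epsilon,\qquad\|u\|,\|h\|\le\frac{1+o(1)}\delta.\tag{B.1}$$

These bounds also hold outside $\mathcal A$. Put $\widetilde\alpha_k\equiv\langle u,\widetilde f_k\rangle$, $\widetilde\rho\equiv\sum_{k\ge2}\widetilde\omega_k\widetilde\alpha_k^2$, and $\Delta\equiv\eta+\sqrt{\epsilon(\rho+\widetilde\rho)}$. Comparing $\Sigma(u,h,\cdot)$ with $\widetilde\Sigma(u,h,\cdot)$ and applying the Cauchy–Schwarz inequality gives

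$$\omega_1\alpha_1\gamma_1=\widetilde\omega_1\widetilde\alpha_1\widetilde\gamma_1+O(\Delta).\tag{B.2}$$

The coefficient $\omega_1\alpha_1$ is bounded away from zero. Under convention (b), $\alpha_1\ge1-2\delta\|h\|/3\ge\frac13-o(1)$. Under convention (a), note that $\Sigma(u,1,1)$ and $\Sigma(u,u,1)$ equal $\omega_1+o(1)$, while $\Sigma(h,1,1)$ and $\Sigma(h,h,1)$ equal $\widetilde\omega_1+o(1)$. Hence

$$0\le\Sigma(1-u-h,\,1-u-h,\,1)=1-\omega_1-\widetilde\omega_1+2\omega_1\alpha_1+o(1),$$

so that $\omega_1\alpha_1\ge\delta-o(1)$.

The first coordinates of $\gamma_1$ and $\widetilde\gamma_1$ equal one. So (B.2) gives $\omega_1\alpha_1=\widetilde\omega_1\widetilde\alpha_1+O(\Delta)$, and then $\|\gamma_1-\widetilde\gamma_1\|\lesssim\Delta$. By (B.1), $\alpha_1$ and $\widetilde\alpha_1$ equal $1+O(\Delta)$, and therefore $|\omega_1-\widetilde\omega_1|\lesssim\Delta$.

Comparing the two forms at $(h,h,1)$ gives $\omega_1\alpha_1^2+\rho=\widetilde\omega_1+O(\eta)$, so $\rho\lesssim\Delta$. Comparing them at $(u,u,1)$ gives $\widetilde\rho\lesssim\Delta$. Thus $\Delta\lesssim\eta+\sqrt{\epsilon\Delta}$, which implies $\Delta\lesssim\eta$. □

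**Proof of Lemma A.2.** *Construction of $\nu$.* On $\mathcal A$ we have $|\alpha_k|\lesssim\sqrt\eta$ for $k\ge2$. Let $F$ have columns $\sqrt{\omega_k(1-\alpha_k)}\,\gamma_k$, $k=2,\ldots,K$, and put $z\equiv F'h$. Then

$$M=FF'+\omega_1(1-\alpha_1)\gamma_1\gamma_1',\qquad\|FF'-\widetilde M\|\lesssim\eta,\qquad\|z\|^2=\rho+O(\eta^{3/2})\lesssim\eta.\tag{B.3}$$

By (B.1), type 1 contributes nothing to $\widetilde M$, and $\widetilde M\succeq\frac12\sum_{k\ge2}\widetilde\omega_k\widetilde\gamma_k\widetilde\gamma_k'$. The $r$th eigenvalue of $\sum_{k\geq1}\widetilde\omega_k\widetilde\gamma_k\widetilde\gamma_k'$ is at least $\delta-O(\sqrt\epsilon)$. By interlacing, the $(r-1)$th eigenvalue of $\widetilde M$ is at least $\delta/4$. So $U'\widetilde MU$ and $U'FF'U$ have bounded inverses. Define

$$P\equiv\mathsf I-F'U(U'FF'U)^{-1}U'F,\qquad G\equiv WFP .$$

Here $P$ is an orthogonal projection of rank $K-r$. We have $\|W\|\le1$, $\|W\widetilde MW\|\le\eta$, $W\widetilde MU=0$, and $W\widetilde\gamma_1=0$. Together with (B.3) and Lemma A.1, these give

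$$\|WF\|\lesssim\sqrt\eta,\qquad\|WF(\mathsf I-P)\|\lesssim\eta,\qquad\|W\gamma_1\|\lesssim\eta.\tag{B.4}$$

Let $(\lambda_i,o_i)$ be orthonormal eigenpairs of $G'G$, and let $\nu$ place mass $(o_i'z)^2$ at $\lambda_i$. It has at most $K-r$ nonzero support points, and $|\nu|=\|z\|^2$. This proves (i).

*Part (ii).* We first find a bounded vector $x$ with

$$z=G'x+O(\sqrt\epsilon).\tag{B.5}$$

By (B.1) and (B.3), the vectors $F'u$, $\widetilde Mu$, and $\widetilde Mh$ are $O(\sqrt\epsilon)$. Hence so are $U'u$ and $U'h$. Since $h'\widetilde\gamma_1=1$ and $h$ is bounded, the distance from $\widetilde\gamma_1$ to the range of $U$ is bounded away from zero. So is the smallest singular value of $(U,\widetilde\gamma_1)$.

Let $g\equiv h-u$. Then $U'g=O(\sqrt\epsilon)$ and $\widetilde\gamma_1'g=u'(\gamma_1-\widetilde\gamma_1)=O(\eta)$. It follows that $g-Qg=O(\sqrt\epsilon)$ and $F'Qg=z+O(\sqrt\epsilon)$. Set $x\equiv(\mathsf I+Q\widetilde MQ/\eta)^{1/2}Qg$. Then $Wx=Qg$, and

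$$\|x\|^2=\|Qg\|^2+\frac{g'Q\widetilde MQg}{\eta}\lesssim1+\frac{\|F'Qg\|^2+\eta}{\eta}\lesssim1 .$$

By (B.4), $G'x=F'Wx+O(\eta)$, and (B.5) follows.

Now $(o_i'G'x)^2\le\lambda_i\|x\|^2$, so (B.5) gives $\nu([0,\epsilon])\lesssim\epsilon$. Multiplying (B.5) by $z'$ gives $\|z\|^2\lesssim\|Gz\|+\sqrt\epsilon\|z\|$, and hence $\|z\|^2\lesssim\|Gz\|+\epsilon$. As $\|Gz\|^2=\int\lambda\,\mathrm d\nu$, this proves (ii).

*Part (iii).* The blocks are independent, so

$$s_j\equiv\mathbb E_2\widehat s_j=(WMh)'(WMW)^{j-1}(WMh),\qquad\text{while}\qquad\int\lambda^j\,\mathrm d\nu=(Gz)'(GG')^{j-1}(Gz).$$

By (B.3) and (B.4), $WMh=Gz+O(\eta^{3/2})$ and $WMW=GG'+O(\eta^2)$, and all four of these factors are $O(\eta)$. The two products therefore differ by $O(\eta^{j+3/2})=o(\eta^j/\sqrt N)$.

For fixed vectors $p$ and $q$, the bound $f_k\le L$ gives

$$\mathbb E_2\big(p'(\widehat M_i-M)q\big)^2\lesssim\|p\|^2\|q\|^2/N.\tag{B.6}$$

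Summing over the $I$ coordinate vectors $p$ yields $\mathbb E_2\|(\widehat M_i-M)q\|^2\lesssim\eta^2\|q\|^2$. Consequently $\mathbb E_2\|W\widehat M_ih\|^2\lesssim\eta^2$ and $\mathbb E_2\|W\widehat M_iWq\|^2\lesssim\eta^2\|q\|^2$. Now telescope:

$$\widehat s_j-s_j=\sum_{i=0}^jp_i'(\widehat M_i-M)q_i,\qquad p_i\equiv(W^2M)^ih,\qquad q_i\equiv W^2\widehat M_{i+1}\cdots W^2\widehat M_jh,$$

with $q_j=h$. We have $\|p_i\|\lesssim\eta^i$ and, by successive conditioning, $\mathbb E_2\|q_i\|^2\lesssim\eta^{2(j-i)}$. Since $q_i$ is independent of $\widehat M_i$, (B.6) bounds the second moment of each term by $O(\eta^{2j}/N)$. □

**Proof of Lemma A.3.** Let $\pi(\lambda)\equiv\prod_i(1-\lambda/\lambda_i)$, where $\lambda_i$ ranges over the support points of either measure that exceed $\epsilon$. There are at most $2m$ of them. The polynomial vanishes at these points and lies in $[0,1]$ on $[0,\epsilon]$. Hence $0\le\int\pi\,\mathrm d\nu_l\le\nu_l([0,\epsilon])$ for $l=1,2$. The polynomial $1-\pi$ has no constant term, and its coefficient on $\lambda^j$ is at most $\binom{2m}j\epsilon^{-j}$ in absolute value. Integrate $1=\pi+(1-\pi)$ against $\nu_1-\nu_2$ and use the triangle inequality. □

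**Proof of Lemma A.4.** Each new density integrates to one and is within $O(\sqrt\sigma)$ of a density of $\mu^*$ in the supremum norm. For large $N$ this gives positivity, the bound $L$, the labeling condition, and the eigenvalue condition. The bounds on the shares follow from $t\to0$.

For an integer $q\ge\beta$, integration by parts gives

$$\|e_j-\Pi_Je_j\|\le\min\{1,C(I/J)^q\}\lesssim(I/J)^\beta\qquad(j\geq1).$$

As $\sqrt\sigma I^\beta=\sqrt\kappa$, the approximation bound in Assumption 2.1 holds with constant $L^*+O(\sqrt\kappa)$. This is below $L$ for small $\kappa$.

For separation, let $f_1$ denote the new density of type 1. We seek $a$ with

$$\langle a,f_1\rangle=1,\qquad\langle a,\bar f\rangle=0,\qquad\langle a,f_k^*\rangle=0\ \ (1<k<r),\qquad\langle a,e_j\rangle=-c_j^2\langle a,e_{j-1}\rangle\ \ (j\geq1).$$

The last conditions make $a$ orthogonal to every $g_j$. Together, the conditions prescribe the inner products of $a$ with $f_1^*,\ldots,f_r^*,e_1,\ldots,e_m$. The first $r$ of these tend to $(1,0,\ldots,0)$. The others are at most $(m+1)\kappa+o(1)$ in absolute value.

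For $j\ge1$, $e_j$ is orthogonal to step functions on the grid of mesh $1/(mI)$. So $\langle e_j,f_k^*\rangle\to0$ uniformly in $\xi$, and the Gram matrix of the $r+m$ functions has a nonsingular block-diagonal limit. The solution of smallest norm therefore satisfies

$$\|a\|^2\le\|a^*\|^2+m(m+1)^2\kappa^2+o(1),$$

where $a^*$ is the separating function of $\mu^*$. As $\|a^*\|<1/\delta$, (2.2) holds for small $\kappa$.

Finally, write $f\equiv f_r^*$. Up to $O(\sigma^{3/2})$, type 1 and the split types contribute, respectively,

$$\omega_1^*(f+D)^{\odot3}-3t\,f\odot(f+D)^{\odot2}$$

and

$$\omega_r^*f^{\odot3}+3t\,f^{\odot3}+6t\,f^{\odot2}\odot D+3\sigma f\odot\sum_jg_j^{\odot2}$$

to the trivariate density. The terms in $t$ add up to $-3t\,f\odot D^{\odot2}=-3\sigma(1+b)f\odot e_0^{\odot2}$. Now (A.1) follows from (4.1). □

**Proof of Lemma A.5.** Replace the signs $S_E$, one at a time, by observations that reveal $\xi_E$ with probability $\vartheta^2$ and are blank otherwise. We show that no replacement decreases the mean square of the conditional expectation of $Y\equiv\xi_v\xi_{v'}$.

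Condition on the observations on all other edges. Let $\bar\xi$ be the mean of $\xi_E$, and write $\mathbb E(Y|\xi_E)=A+B\xi_E$. For either kind of observation $O$ on $E$,

$$\mathbb E[\mathbb E(Y|O)^2]=(A+B\bar\xi)^2+B^2\,\mathbb V[\mathbb E(\xi_E|O)].$$

For $O=S_E$ the variance equals $\vartheta^2(1-\bar\xi^2)^2/(1-\vartheta^2\bar\xi^2)$. For the replacement it equals $\vartheta^2(1-\bar\xi^2)$, which is at least as large.

After all replacements, suppose that revealed edges do not connect $v$ and $v'$. One of their two components does not contain the root, and flipping all signs in it shows that $Y$ has conditional mean zero. If they are connected, the squared conditional mean is one. □

**Proof of Lemma A.6.** In both cases $d<1/2$ and $N\sigma^2\le\kappa^2I^{2d}$.

*Reduction to a graph.* Add a root layer $V_0\equiv\{0\}$, with $\varphi_0\equiv e_0$ and $\xi_0\equiv1$. Let $\mathcal E$ contain an edge for each pair of distinct vertices in the same layer or in adjacent layers. Let $\mathcal E'$ be a second copy of the edges within $V_m$.

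Expand (A.1) in the $\varphi_v$. The terms in $\varphi_v^{\odot2}$ have total $\mathsf L_2$ norm $O(\sigma/\sqrt I)$. Dropping them and the remainder leaves

$$q_{b,\xi}\equiv p^*+\sum_{E\in\mathcal E}\xi_E\psi_E+(1-b)\sum_{E\in\mathcal E'}\xi_E\psi_E,$$

where $\psi_{\{v,v'\}}$ is a bounded multiple of $\sigma f_r^*\odot\varphi_v\odot\varphi_{v'}$ that depends on neither $b$ nor $\xi$. Each $\psi_E$ integrates to zero. Its $\mathsf L_1$ norm $\|\psi_E\|_1$ is $O(\sigma/I)$ if $E$ contains the root and $O(\sigma/I^2)$ otherwise. The bumps have disjoint supports, so $\sum_E|\psi_E|\lesssim\sigma$ pointwise.

Thus $q_{b,\xi}$ is a density bounded away from zero. Its squared Hellinger distance from $p_{b,\xi}$ is $O(\sigma^3+\sigma^2/I)=o(1/N)$. We may therefore replace $p_{b,\xi}$ by $q_{b,\xi}$ at a cost of $o(1)$ in total variation.

*An auxiliary experiment.* Choose $\vartheta=C_1\sigma$ such that $\sum_E|\psi_E|\le\vartheta p^*/2$. For each unit, independently of $\xi$, draw edge $E$ with probability $\|\psi_E\|_1/\vartheta$, and draw a blank with the remaining probability. A drawn edge comes with a sign $S$. Its mean is $\vartheta\xi_E$ if the edge is *active* and zero otherwise.

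Given $(E,S)$, generate the measurements from the density $(|\psi_E|+S\psi_E)/\|\psi_E\|_1$. Given a blank, generate them from the density proportional to $p^*-\sum_E|\psi_E|/\vartheta$. They then have density $p^*+\sum_{E\text{ active}}\xi_E\psi_E$. This last step depends neither on $\xi$ nor on which edges are active, so it suffices to compare the laws of the $N$ edges and signs.

Let $\mathbb Q_{\mathcal D}$ be this law, averaged over $\xi$, when the inactive edges are those in $\mathcal D$. Then $\mathcal D=\emptyset$, $\mathcal D=\mathcal E'$, and $\mathcal D=\mathcal E\cup\mathcal E'$ correspond to $\mathbb P_0$, $\mathbb P_1$, and $\mathbb P_*$.

*A divergence bound.* Condition on the edges drawn and apply the chain rule for the Kullback–Leibler divergence. Reveal first the signs on edges outside $\mathcal D$, which have the same law under $\mathbb Q_\emptyset$ and $\mathbb Q_{\mathcal D}$. A sign with mean $x$ has divergence at most $x^2$ from a fair sign. So each remaining draw, of edge $E$ say, contributes at most $\vartheta^2\mathbb E[\mathbb E(\xi_E|\text{earlier signs})^2]$. By Jensen's inequality we may condition on the signs of all other draws instead.

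Call each draw *open* independently with probability $\vartheta^2$. Let $w_E\equiv N\vartheta\|\psi_E\|_1$ be the expected number of open draws of $E$. Lemma A.5 and the independence of the drawn edges give

$$\mathrm{KL}(\mathbb Q_\emptyset\|\mathbb Q_{\mathcal D})\le\sum_{E\in\mathcal D}w_E\,\pi_E,\tag{B.7}$$

where $\pi_E$ is the probability that the open draws among $N-1$ draws connect the endpoints of $E$.

*Counting paths.* By a union bound, given distinct edges all have an open draw with probability at most $\prod w_E$. Choose $\theta=C_2\kappa^2I^{2d-1}$ such that the sum of $w_E$ over the edges joining two given vertices is at most $\theta$ if one of them is the root, and at most $\theta/I$ otherwise. Note that $\theta\to0$.

Each vertex has at most $3I$ neighbors other than the root. So the simple paths between two given vertices that avoid the root have total weight at most

$$\sum_{\ell\ge1}(3I)^{\ell-1}(\theta/I)^\ell\lesssim\theta/I .$$

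The simple paths from a vertex of $V_m$ to the root have at least $m$ edges, and total weight at most

$$\sum_{\ell\ge m}(3I)^{\ell-1}(\theta/I)^{\ell-1}\theta\lesssim\theta^m .$$

A simple path through the root between two vertices of $V_m$ consists of two such paths. Hence $\pi_E\lesssim\theta/I+\theta^{2m}$ for edges within $V_m$.

In case (i), $\theta=C_2\kappa^2I^{-1/(2m+1)}$ and $\mathcal D=\mathcal E'$. Then (B.7) is of order at most

$$I^2\cdot\frac\theta I\Big(\frac\theta I+\theta^{2m}\Big)=\theta^2+I\theta^{2m+1}\lesssim o(1)+\kappa^2 .$$

In case (ii), $\theta=C_2\kappa^2I^{-1/2}$ and $\mathcal D$ contains all edges. Those within $V_1$ contribute $O(\theta^2+I\theta^3)=o(1)$. The $I$ edges at the root contribute $O(I\theta^2)=O(\kappa^4)$. Pinsker's inequality completes the proof. □

**Proof of Theorem 3.1.** The bound for $\widetilde\omega_1$ follows from Lemma A.1, since $\eta\asymp\epsilon$ when $d=1/2$. Given the first half, $\widehat f_1$ has integrated variance $O(J/N)$ and mean $\widetilde\omega_1^{-1}\Pi_J\sum_k\omega_k\alpha_k^2f_k$. This mean is always bounded, and on $\mathcal A$ it equals $\Pi_Jf_1+O(\eta)$. So

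$$\mathbb E\|\widehat f_1-f_1\|^2\lesssim J/N+J^{-2\beta}+\eta^2+e^{-I}\lesssim N^{-2\beta/(2\beta+1)}.$$

For (ii), take any $m\ge1$ and use the mixtures of Section 4 with $d=d_m$. Their values of $\omega_1$ for $b=0$ and $b=1$ differ by $3\kappa^3\epsilon$. By Lemmata A.4 and A.6(i), for small fixed $\kappa$ they lie in $\mathcal M$, and every estimator satisfies

$$\max_{b,\xi}\mathbb E|\overline\omega-\omega_1|\ge\tfrac32\kappa^3\epsilon\,\big(1-\mathrm{TV}(\mathbb P_0,\mathbb P_1)\big)\gtrsim N^{-\beta/(2\beta+d_m)}.\tag{B.8}$$

The claim follows because $d_m\to1/2$. □

**Proof of Theorem 3.2.** Work on $\mathcal A$, with $\nu$ as in Lemma A.2. Since $\eta/\epsilon\asymp I^{1/2-d_m}$ and $2m(\frac12-d_m)=d_m$,

$$\mathbb E_2\mathcal L(\nu)\lesssim\epsilon+\frac{(\eta/\epsilon)^{2m}}{\sqrt N}\asymp\epsilon+\frac{I^{d_m}}{\sqrt N}\asymp\epsilon .$$

Removing any mass of $\nu$ at zero makes it feasible and does not increase $\mathcal L$. So $\mathcal L(\widehat\nu)\le\mathcal L(\nu)+\epsilon$. Lemmata A.2(i) and A.3 then give $\mathbb E_2\big||\widehat\nu|-\rho\big|\lesssim\epsilon$. The conditional variance of $\check\omega_1$ is $O(1/N)$, so (3.2) gives

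$$\mathbb E_2|\check\omega_1-\omega_1-3\rho|\lesssim N^{-1/2}.\tag{B.9}$$

The complement of $\mathcal A$ adds at most $2e^{-I}$ to the risk. This proves (i).

For $m\ge1$, part (ii) is (B.8), because the mixtures $\mu_{b,\xi}$ now lie in $\mathcal M(r,m)$. For $m=0$, move a share $\kappa/\sqrt N$ from type $r$ to type 1. Even with the types observed, the divergence between the two laws of the sample is $O(\kappa^2)$, and the same two-point bound applies. □

**Proof of Theorem 3.3.** With $d=1/4$ we have $\eta/\sqrt N\asymp\epsilon^2$. On $\mathcal A$, Lemma A.2 gives

$$\rho\lesssim\epsilon+\Big(\int\lambda\,\mathrm d\nu\Big)^{1/2},\qquad\mathbb E_2\Big|\widehat s_1-\int\lambda\,\mathrm d\nu\Big|\lesssim\epsilon^2 .$$

Combined with (B.9), this yields $|\check\omega_1-\omega_1|\le C|\widehat s_1|^{1/2}+R$, where $R\geq0$ and $\mathbb E_2R\lesssim\epsilon$. Honesty follows from Markov's inequality. If $K=r$, then $\nu$ has no nonzero support point, so $\mathbb E_2|\widehat s_1|^{1/2}\lesssim\epsilon$. The length never exceeds one, and (i) follows.

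For (ii), use the mixtures of Section 4 with $m=1$, $b=0$, and $d=1/4$. They lie in $\mathcal M(r,1)$ and have $\omega_1=\omega_1^*-3\kappa^3\epsilon$. Arguing as in Low (1997), an honest interval contains both this value and $\omega_1^*$ with $\mathbb P_*$-probability at least $1-2\tau-\mathrm{TV}(\mathbb P_0,\mathbb P_*)$. By Lemma A.6(ii), this is bounded away from zero for small $\kappa$.

In (iii), the interval contains $\omega_1^*-3\kappa^3\epsilon$ with $\mathbb P_*$-probability tending to zero, because $\epsilon\sqrt N\to\infty$. Its worst-case coverage is thus at most $C\kappa+o(1)$, and $\kappa$ can be taken arbitrarily small. □

**Proof of Theorem 3.4.** Given the first half and type $k$, the mean of $X$ is $4\alpha_k^3-3\alpha_k^4$. On $\mathcal A$ this is $1+O(\eta^2)$ for $k=1$ and $O(\eta^{3/2})$ for $k\ge2$. Hence

$$\mathbb E_2X=\omega_1+o(N^{-1/2}),$$

and the conditional variance of $X$ is at least $\omega_1(1-\omega_1)-o(1)\ge\delta^2-o(1)$.

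Whether or not $\mathcal A$ occurs, (B.1) gives $\mathbb E_2X^2\lesssim1$, and the risk bound follows. Moreover $|X|\lesssim I^2\lesssim N^{2/5}$, so $\mathbb E_2|X|^3=o(\sqrt N)$ and $\mathbb E_2X^4=o(N)$. The first of these gives uniform asymptotic normality by the Berry–Esseen theorem. The second gives uniform consistency of $\widehat{\mathscr V}$ for the conditional variance by Chebyshev's inequality. □
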